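# RUBIN'S RULE FOR A MULTIPLY ROBUST HOT DECK WITH MANY SCORES AND UNKNOWN LINKS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct a hot-deck multiple imputation procedure from $D$ candidate scores. We assume that the study variable is bounded and missing at random, and that the response probability is bounded away from zero and one. Suppose that either the response probability or the outcome regression is an unknown $\alpha$-Hölder function of one unidentified score, where $1/2<\alpha\le1$. Then the imputed mean has error of order at most $n^{-1/2}+(D/n)^\alpha(\log n)^{20}$. If the second term is $o(n^{-1/2})$, the outcome variance is bounded below, and the number of imputations grows, Rubin's interval has asymptotically exact coverage, uniformly over the model. Nothing is assumed about the joint distribution of the scores. The donors are chosen without looking at the outcomes, so the same donors serve every variable that meets these conditions. Conversely, no hot deck or weighting method that ignores the outcomes is uniformly root-$n$ consistent when $D/n^{1-1/(2\alpha)}\to\infty$. This determines the number of scores that such methods can accommodate, up to a power of $\log n$.

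*Key words and phrases:* Hot deck, missing data, multiple imputation, multiple robustness, unknown link, variance estimation.

## 1. Introduction

A hot deck fills in the record of a nonrespondent with values reported by a respondent, called the donor. The imputed values are always possible values, and one choice of donors completes all the variables that are missing together. If the choice is repeated at random, analysts can apply complete-data methods to each file and pool the results by the rule of Rubin (1987). This rule is valid for the Bayesian bootstrap within correctly chosen imputation classes (Rubin and Schenker (1986)), but not for imputation procedures in general (Meng (1994); Wang and Robins (1998)).

With many covariates, donors are usually selected through a score, and the imputer rarely knows which score is adequate. Long, Hsu and Li (2012) draw donors among nearest neighbors in two scores, one from an outcome regression model and one from a propensity score model. Hu, Follmann and Qin (2012) study kernel estimation on two such scores. Multiply robust estimators use several models of each kind and need only one to be correct (Han and Wang (2013); Chen and Haziza (2017)). Chen and Haziza (2019) joined these ideas. They compress the working models into two scores, draw nearby donors from bootstrap samples, and recommend Rubin's rule.

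Their proposal raises three questions.

First, can Rubin's rule itself be multiply robust? The support they give is an appeal to the bootstrap step and a simulation study. Related work on matching replaces the rule by other variance estimators (Yang and Zhang (2023); Yu, D'Agostino McGowan and Williamson (2026)).

Second, can the procedure be nonparametric in each of its models? Matching on a single score needs that score to be right only up to an unknown link, whereas the theory for the compressed scores requires a correct parametric model. It also requires a joint density for the scores, although competing scores are often nearly collinear. Matching on all $D$ scores would preserve the links, but matching distances are then of order $n^{-1/D}$ (Abadie and Imbens (2006)). For an $\alpha$-Hölder link with $\alpha\le1$, the resulting bias bound $n^{-\alpha/D}$ is not $o(n^{-1/2})$ even for two scores.

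Third, how many models can one set of donors be robust to?

Recent work on estimation does not settle these questions. Balancing methods give root-$n$ inference under weak conditions on one nuisance function (Hirshberg and Wager (2021); Gu et al. (2026)). Gu (2026) treats general function classes on both the outcome and the propensity side. These estimators are computed from a particular outcome and do not produce donors. Dagdoug and Haziza (2026) calibrate singly imputed values so that they reproduce a debiased estimator, again for a given variable.

In this study, we answer the three questions for means of bounded variables that are missing at random, with response probabilities bounded away from zero and one. Instead of finding a close donor for each recipient, we make the donors as a group resemble the recipients on each score separately, in the spirit of fine balance (Rosenbaum, Ross and Silber (2007)). Suppose that one score is correct, for the response or for the outcome, up to an $\alpha$-Hölder link with $1/2<\alpha\le1$. Then the bound $n^{-\alpha/D}$ is replaced by $(D/n)^\alpha$, and Rubin's rule is valid with as many as $n^{1-1/(2\alpha)}$ scores, in both cases up to logarithmic factors. We also prove that no method that chooses donors without looking at the outcomes can keep the root-$n$ rate with a larger order of scores.

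Section 2 gives the setup, and Section 3 describes the procedure. Its properties and the lower bound are stated in Section 4. Section 5 discusses the scope of the results. The proofs are in the Appendix.

## 2. Basic Setup

Let $(X_i,R_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,R,Y)$. The covariate $X$ takes values in an arbitrary measurable space and is always observed. The study variable $Y\in[-1,1]$ is observed when $R=1$, and is independent of $R$ given $X$. The target is $\mu=E(Y)$. Write
$$
\pi(X)=\Pr(R=1\mid X),\quad \omega=1/\pi,\quad m(X)=E(Y\mid X),\quad \sigma^2(X)=\operatorname{var}(Y\mid X),
$$
and use a subscript $i$ for evaluation at $X_i$. We assume that $\varepsilon\le\pi\le1-\varepsilon$.

The imputer has $D$ scores $S_d=s_d(X)\in[0,1]$. For now the functions $s_d$ are given; estimated scores are treated in Corollary 1. Fix $\alpha\in(1/2,1]$ and $M\ge1$. Let $\mathcal H(M)$ be the set of functions $f:[0,1]\to[-1,1]$ with $|f(s)-f(t)|\le M|s-t|^\alpha$. Put $\lambda=\lceil\log n\rceil$ and $\tau=n^{-1/2}\lambda^{-2}$. We require one of the following conditions.

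**(P)** For some $d$ and some $f\in\mathcal H(M)$, $|\pi(X)-f(S_d)|\le\tau$ almost surely.

**(O)** For some $d$ and some $f\in\mathcal H(M)$, $|m(X)-f(S_d)|\le\tau$ almost surely.

The imputer does not know $d$, $f$, $M$, or which condition holds. The tolerance $\tau$ is included to accommodate estimated scores.

In a hot deck, the mean of a completed file has the form
$$
n^{-1}\sum_{i=1}^nN_iY_i,\qquad N_i=0\ \text{ if }R_i=0, \tag{2.1}
$$
where $N_i$ counts the appearances of the value of unit $i$. More generally, we call an estimator of the form (2.1), with real $N_i$, *outcome-free* if the $N_i$ depend only on the covariates, the response indicators, and external randomization. Nearest-neighbor imputation on given scores, class imputation, propensity weighting, and calibration on given scores are all outcome-free.

Let $\hat\mu^{(l)}$ be the mean of the $l$th of $L$ completed files, and let $U^{(l)}$ be its sample variance divided by $n$. Rubin's rule gives
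$$
\hat\mu=\frac1L\sum_{l=1}^L\hat\mu^{(l)},\qquad
\hat V=\frac1L\sum_{l=1}^LU^{(l)}+\Big(1+\frac1L\Big)B_L,\qquad
B_L=\frac1{L-1}\sum_{l=1}^L(\hat\mu^{(l)}-\hat\mu)^2. \tag{2.2}
$$

## 3. Proposed Method

Take $n$ large, and set
$$
b=\lfloor n/\lambda\rfloor,\quad T=\lambda^6,\quad \eta=\lambda^{-3},\quad
e_n=b^{1/2}\lambda^{-2}+b^{1-\alpha}D^\alpha\lambda^{18},\quad W=[1+\varepsilon/2,\ 2/\varepsilon].
$$
Let $[x]_\eta$ denote the truncation of $x$ to $[-\eta,\eta]$. The *imbalance* of a vector $u$ indexed by a set of units is
$$
\mathcal I(u)=\max_{d\le D}\ \sup_{f\in\mathcal H(1)}\Big|\sum_iu_if(S_{di})\Big|.
$$
Products of vectors, such as $Rw$, are taken coordinatewise.

Split the sample by index into $\lambda$ blocks of $b$ units, and put $N_i=R_i$ for the fewer than $\lambda$ units left over. Steps 1–4 are applied to each block separately, with independent randomization.

**(Step 1).** Using only the scores, divide the block into strata and a small residual set. Split each stratum into $2T$ batches, and attach a vector $\psi_i$ to each of its units. The construction is given in Lemma 1 of Appendix B. The vector $\psi_i$ is a standardized list of indicators of the cells in which the $D$ scores of unit $i$ fall. The strata are chosen so that no unit has high leverage.

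Each stratum is traversed in two *runs*. One visits the batches in the order $1,\ldots,2T$, and the other in the order $T+1,\ldots,2T,1,\ldots,T$. Within a run, we write $I_1,\ldots,I_{2T}$ for the batches in the order visited, and call the units of $I_{T+1},\ldots,I_{2T}$ *active*. Every unit of a stratum is active in exactly one run.

**(Step 2).** In each run, start from $\gamma_0=0$ and compute
$$
\gamma_t=\gamma_{t-1}-\sum_{i\in I_t}\psi_i(R_i\psi_i^\top\gamma_{t-1}-1). \tag{3.1}
$$
For an active unit $i\in I_t$, let $\hat w_i$ be $\psi_i^\top\gamma_{t-1}$ truncated to $W$. For residual units, put $\hat w_i=2$.

**(Step 3).** If $\mathcal I(R\hat w-1)\le\lambda e_n$ in the block, put $w=\hat w$. Otherwise, let $w$ minimize $\mathcal I(Rw-1)$ over $W^b$, with a fixed measurable rule for ties.

**(Step 4).** In each run, start from $z_T=0$. For $t=T+1,\ldots,2T$ and $i\in I_t$, put
$$
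\nu_i=w_i+[\psi_i^\top z_{t-1}]_\eta .
$$
Given the past, draw the $G_i$ independently from geometric distributions on $\{1,2,\ldots\}$ with means $\nu_i$. Set
$$
N_i=R_iG_i,\qquad z_t=z_{t-1}-\sum_{i\in I_t}\psi_i(N_i-R_iw_i). \tag{3.2}
$$
For residual units, draw $N_i$ in the same way with $\nu_i=w_i$.

**(Step 5).** Make $N_i-1$ copies of each respondent. Add or delete copies until their number equals the number of nonrespondents in the sample, and give one copy to each nonrespondent. Any rule that ignores the outcomes may be used, such as minimizing a total distance between scores. If there is no respondent, impute zero.

**(Step 6).** Repeat Steps 4 and 5 independently $L$ times, and apply (2.2).

**Remark 1.** A geometric count with mean $w$ has variance $w(w-1)$, and this is what Rubin's rule needs under both conditions. Under (P), the weights are close to $\omega_i$. The response error $R_i\omega_i-1$ and the imputation error $N_i-R_i\nu_i$ then both have variance close to $\omega_i-1$. Recursions (3.1) and (3.2) pass these two errors through the same linear filter, so their effects on the mean have the same variance. Under (O), a respondent's residual contributes $w_i^2\sigma_i^2$ to the true variance. It contributes $w_i\sigma_i^2$ to the within component and $w_i(w_i-1)\sigma_i^2$ to the between component, and these add up correctly even when the weights are far from $\omega_i$.

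**Remark 2.** Several ingredients have precedents. Haziza and Rao (2006) draw donors in proportion to their estimated odds of nonresponse. Approximately geometric counts arise from the Bayesian bootstrap. Chauvet, Deville and Haziza (2011) balance random imputations. Feedback on accumulated imbalance is used by Pocock and Simon (1975) and by Alweiss, Liu and Sawhney (2021). Recursion (3.1) shrinks the bias of the weights by a constant factor with every fresh batch, which is related to higher-order bias correction and cross-fitting (Robins et al. (2008); Newey and Robins (2018)). Step 3 is a form of minimax balancing (Hirshberg and Wager (2021)), and Gu (2026) also edits preliminary weights to obtain balance.

## 4. Asymptotic Properties

Conditions (C1) and (C2) in Appendix A collect the assumptions of Section 2: a bounded variable missing at random, $\varepsilon\le\pi\le1-\varepsilon$, at most $n$ given scores, and either (P) or (O). Put
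$$
\Delta_n=(D/n)^\alpha\lambda^{20}.
$$

**Theorem 1.** *Assume (C1) and (C2). There is a constant $C$, depending only on $\varepsilon$, $\alpha$ and $M$, such that for all $n\ge C$ and $L\ge1$,*
$$
E|\hat\mu-\mu|\le C(n^{-1/2}+\Delta_n).
$$

The proof is in Appendix C. In the next theorem, the distribution, the scores, and their number may all change with $n$.

**Theorem 2.** *Assume (C1) and (C2), that $\operatorname{var}(Y)$ is bounded away from zero, and that $n^{1/2}\Delta_n\to0$. There are bounded nonrandom sequences $\sigma_{W,n}^2$ and $\sigma_{B,n}^2$, the first bounded away from zero, with the following properties.*

*(i) For each $l$, $nU^{(l)}-\sigma_{W,n}^2\to^p0$. For fixed $L$, along any subsequence on which the two sequences have limits $\sigma_W^2$ and $\sigma_B^2$,*
$$
\big\{n^{1/2}(\hat\mu^{(l)}-\mu)\big\}_{l\le L}\to^d
\big\{(\sigma_W^2+\sigma_B^2)^{1/2}Z_0+\sigma_BZ_l\big\}_{l\le L},
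$$
*where $Z_0,\ldots,Z_L$ are independent standard normal variables.*

*(ii) If $L\to\infty$ and $L\le n$, then $(\hat\mu-\mu)/\hat V^{1/2}\to^dN(0,1)$.*

*(iii) If both (P) and (O) hold, possibly for different scores, then*
$$
\sigma_{W,n}^2+\sigma_{B,n}^2=\operatorname{var}\{m(X)\}+E\{\sigma^2(X)/\pi(X)\}+o(1),
$$
*which is the efficiency bound of the nonparametric missing-at-random model.*

The proof is in Appendix D. The condition on $\Delta_n$ holds for every fixed $D$, and more generally when $D\le n^{1-1/(2\alpha)}\lambda^{-40}$. Because the sequence of distributions is arbitrary, the coverage in (ii) is uniform over the model.

For fixed $L\ge2$, part (i) gives the limit law from which Rubin's $t$ approximation is derived. The scaled error of $\hat\mu$ is asymptotically $N\{0,\sigma_W^2+(1+1/L)\sigma_B^2\}$. It is asymptotically independent of $nB_L$, whose limit is $\sigma_B^2\chi^2_{L-1}/(L-1)$.

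**Remark 3.** The donors do not depend on $Y$. Suppose that a vector of items is missing together, and at random. Under (P), Theorem 2 applies with the same files to each bounded nondegenerate function of that vector, including proportions, values of the distribution function, and cross-moments. No model for these variables is needed. If (P) fails, the theorem still applies to each such function that satisfies (O), and the correct score may differ from one function to another.

We now turn to scores fitted on the same sample, as in Chen and Haziza (2019). Since many scores are allowed, we can list each working model at many parameter values near its estimate. Let $s_d(x;\theta)\in[0,1]$ be a fixed finite collection of scores with a stacked parameter $\theta\in\mathbb R^q$. Let $\hat\theta$ be any estimator, which may use the observed outcomes. Tile $\mathbb R^q$ with cubes of side $\lambda n^{-1/2}$, shifted uniformly at random. Cut the cube containing $\hat\theta$ into $\lambda^{4q}$ equal subcubes. Apply Section 3, with $\alpha=1$, to the scores evaluated at all their centers.

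**Corollary 1.** *Fix a distribution that satisfies (C1) and has $\operatorname{var}(Y)>0$. Suppose that $\hat\theta-\theta^*=O_p(n^{-1/2})$, and that the scores are Lipschitz in $\theta$ near $\theta^*$, uniformly in $x$. If $\pi(X)$ or $m(X)$ is a Lipschitz function of one of the $s_d(X;\theta^*)$, then $(\hat\mu-\mu)/\hat V^{1/2}\to^dN(0,1)$ as $n,L\to\infty$ with $L\le n$.*

Thus Rubin's rule needs no correction for the estimation of $\theta$. A correctly specified working model corresponds to an affine link.

The last theorem shows that the restriction on $D$ is not a defect of our procedure.

**Theorem 3.** *Let $0<\alpha\le1$, $M\ge1$ and $0<\varepsilon\le1/4$. Let $X\in[0,1]^D$, with its coordinates as the scores. If $D/n^{1-1/(2\alpha)}\to\infty$, then every sequence of outcome-free estimators $\tilde\mu$ satisfies*
$$
n^{1/2}\sup E|\tilde\mu-\mu|\to\infty,
$$
*where the supremum is over the distributions that satisfy (C1) and (P).*

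The proof is in Appendix E. Together, Theorems 2 and 3 locate the largest admissible number of scores at $n^{1-1/(2\alpha)}$, up to a power of $\log n$. For Lipschitz links, this number is $n^{1/2}$. For $\alpha<1/2$, Theorem 3 applies already to $D=1$. Hence the critical smoothness is $1/2$ for every fixed number of scores.

## 5. Discussion

The results concern means of functions of the imputed variables. They do not cover analyses of the association between those variables and $X$, which depend on how copies are assigned in Step 5.

Theorem 3 concerns outcome-free methods only. The error bounds of Gu (2026), whose estimators inspect the outcome, depend on a list of models through its complexity, which grows logarithmically with $D$. The threshold in Theorem 3 should therefore be read as the cost of using the same donors for every variable.

The procedure requires only linear algebra, a linear program in Step 3, and geometric draws. However, the powers of $\log n$ were chosen to keep the proofs short and are too large for direct use at ordinary sample sizes. We have not studied practical tuning or numerical performance. The logarithmic gap between Theorems 2 and 3, and the boundary case $\alpha=1/2$ with fixed $D$, remain open.

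## Appendix

### A: Regularity conditions and conventions

The constants $\varepsilon\in(0,1/4]$, $\alpha\in(1/2,1]$ and $M\ge1$ are fixed.

**(C1).** The observations are independent and identically distributed, $|Y|\le1$, $R$ and $Y$ are independent given $X$, and $\varepsilon\le\pi(X)\le1-\varepsilon$.

**(C2).** The scores are nonrandom measurable functions with values in $[0,1]$, $1\le D\le n$, and (P) or (O) holds.

Unmarked norms are Euclidean or operator norms. A statement holds *with high probability* (w.h.p.) if, for each fixed $A$, it fails with probability at most $Cn^{-A}$. Here and inside such statements, $C$ depends only on $A$, $\varepsilon$, $\alpha$ and $M$. Polynomially many such statements therefore hold simultaneously w.h.p.

Call a martingale difference sequence $(\xi_i)$ *regular* if $E\{\exp(|\xi_i|/C_0)\mid\text{past}\}\le2$ for a constant $C_0$ depending only on $\varepsilon$. Bounded differences are regular, as are the centered geometric counts of Step 4. Expanding the exponential gives $E(e^{s\xi_i}\mid\text{past})\le e^{2C_0^2s^2}$ for $|s|\le1/C_0$. Hence, for every nonrandom vector $c$,
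$$
\Pr\Big(\Big|\sum_ic_i\xi_i\Big|>x\|c\|\Big)\le2e^{2-x/C_0}. \tag{A.1}
$$
In particular, the sum is at most $C\lambda\|c\|$ in absolute value w.h.p., and its fourth moment is at most $C\|c\|^4$. Markov's inequality also shows that a sum of $q$ terms $|\xi_i|$ is at most $C(q+\lambda)$ w.h.p.

We use the matrix Bernstein inequality (Tropp (2012), Theorem 1.4). If $Q_i$ are independent, centered, symmetric $p\times p$ matrices with $\|Q_i\|\le a$ and $\|\sum EQ_i^2\|\le v$, then
$$
\Pr\Big(\Big\|\sum_iQ_i\Big\|\ge x\Big)\le2p\exp\{-x^2/(2v+2ax/3)\}.
$$
Suppose that $p\le n$ and $\|\psi_i\|\le\lambda^{-5}$, and that $\chi_i$ are independent indicators with $\sum E(\chi_i)\psi_i\psi_i^\top\preceq I$. Taking $a=v=\lambda^{-10}$ gives
$$
\Big\|\sum_i(\chi_i-E\chi_i)\psi_i\psi_i^\top\Big\|\le\varepsilon/6\quad\text{w.h.p.} \tag{A.2}
$$

### B: Strata, feedback, and balance

The first lemma removes the need for any assumption on the joint distribution of the scores. Its determinant argument is borrowed from outlier removal; see Dunagan and Vempala (2004).

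**Lemma 1.** *For large $n$ and any values of the scores, a block can be divided into at most $2\lambda$ strata and a residual set as follows. Stratum $s$ has size $n_s\ge\lambda^{17}$, a resolution $k_s$ that is a power of two with $Dk_s\le n$, vectors $\psi_i$ of dimension at most $n$, and $2T$ batches.*

*(a) In each stratum, $\|\psi_i\|\le\lambda^{-5}$ and $\sum_i\psi_i\psi_i^\top=(4T/3)I$.*

*(b) Each batch has at most $n_s/T$ units, and $I/3\preceq\sum_{i\in I_t}\psi_i\psi_i^\top\preceq I$.*

*(c) Let $V\subset\mathbb R^{n_s}$ be the space of vectors $(\psi_i^\top\gamma)_i$. If $|f|\le1$ and $f$ is constant on each of the $k_s$ equal cells of $[0,1]$, then $(f(S_{di}))_i$ is within distance $1/n$ of $V$, for every $d$.*

*(d) The size of the residual set, and $\sum_s(n_s^{1/2}\lambda^{-2}+n_sk_s^{-\alpha})$, are at most $Ce_n$.*

*Proof.* Put $h=\lambda^{-16}/3$, and suppose that $n'$ units remain to be placed. Let $k$ be the largest of $1,2,4,\ldots$ with $Dk\le hn'/(12\lambda)$. If there is none, these units form the residual set, and $n'<36D\lambda^{17}$.

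Otherwise, let $\phi_i\in\{0,1\}^{Dk}$ list the cell indicators of the $D$ scores of unit $i$. Let $\Gamma=\sum\phi_i\phi_i^\top$, summed over the units currently retained. As long as some retained unit has
$$
\phi_i^\top(\Gamma+n^{-3}I)^{-1}\phi_i>h,
$$
remove it and update $\Gamma$. Each removal multiplies $\det(\Gamma+n^{-3}I)$ by less than $e^{-h}$. This determinant always lies between $n^{-3Dk}$ and $(2n^2)^{Dk}$, so there are at most $6\lambda Dk/h\le n'/2$ removals. The retained units form a stratum with resolution $k$, and we repeat the construction on the removed units.

It follows that $18\lambda^{17}\le n_s\le2^{1-s}b$, that $n_s/k_s\le72D\lambda^{17}$, and that there are at most $2\lambda$ strata. Thus $\sum_sn_s^{1/2}\le Cb^{1/2}$ and
$$
\sum_sn_sk_s^{-\alpha}=\sum_sn_s^{1-\alpha}(n_s/k_s)^\alpha\le Cb^{1-\alpha}D^\alpha\lambda^{18}.
$$
The residual set has at most $\min(b,36D\lambda^{17})\le b^{1-\alpha}(36D\lambda^{17})^\alpha$ units. This proves (d).

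In a stratum, let $(g_j,v_j)$ be the orthonormal eigenpairs of the final $\Gamma$ with $g_j\ge n^{-3}$, and put
$$
\psi_i=(4T/3)^{1/2}\big(g_j^{-1/2}v_j^\top\phi_i\big)_j .
$$
Since $g_j^{-1}\le2(g_j+n^{-3})^{-1}$, we have $\|\psi_i\|^2\le8Th/3\le\lambda^{-10}$, and (a) follows. A vector as in (c) equals $(\phi_i^\top c)_i$ with $\|c\|^2\le k_s\le n$. The discarded eigenvectors contribute at most $n^{-3}\|c\|^2$ to its squared norm, which proves (c).

Finally, assign the units independently and uniformly to the $2T$ batches. The expected matrix in (b) is $(2/3)I$, and the expected batch size is $n_s/(2T)\ge\lambda^{11}$. By (A.2) and the binomial Chernoff bound, (b) holds w.h.p. We redraw the assignment until it holds. $\square$

The strata and batches are held fixed in the next lemma.

**Lemma 2.** *Fix a run in stratum $s$, and nonrandom numbers $a_i\in[0,1]$ with $\sum_{i\in I_t}a_i\psi_i\psi_i^\top\succeq(\varepsilon/6)I$ for all $t$. There is a nonrandom linear map $y\mapsto y^a$ on $\mathbb R^{n_s}$ such that*
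$$
\|y^a\|\le C\{T^{-1/2}\|y\|+\operatorname{dist}(y,V)\},\qquad
\sum_{i\ \mathrm{inactive}}(y_i^a)^2\le C\frac{n_s}{T}\max_iy_i^2, \tag{B.1}
$$
*and such that the following holds. Let $(\xi_i)$ be regular in the order of the run. Let $x_0=0$ and*
$$
u_i=a_i[\psi_i^\top x_{t-1}]_\eta+\xi_i\quad(i\in I_t),\qquad x_t=x_{t-1}-\sum_{i\in I_t}\psi_iu_i. \tag{B.2}
$$
*Then, w.h.p., no truncation occurs in (B.2), and*
$$
\sum_{i\ \mathrm{active}}y_iu_i=\sum_iy_i^a\xi_i\quad\text{for all }y, \tag{B.3}
$$
$$
\mathcal I\{(u_i)_{i\ \mathrm{active}}\}\le C(n_s^{1/2}\lambda^{-2}+n_sk_s^{-\alpha}). \tag{B.4}
$$

*Proof.* First consider (B.2) without truncation, for an arbitrary input vector $\xi$. Let $\Psi_t$ have rows $\psi_i^\top$, $i\in I_t$, so that $\|\Psi_t\|\le1$. Let $\xi_{(t)}$ be the part of $\xi$ in batch $t$. Then
$$
x_t=\{I-\Psi_t^\top\operatorname{diag}(a)\Psi_t\}x_{t-1}-\Psi_t^\top\xi_{(t)} .
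$$
The matrix in braces has norm at most $\kappa=1-\varepsilon/6$. Hence $\|x_t\|\le\sum_{j\le t}\kappa^{t-j}\|\xi_{(j)}\|$, and Young's convolution inequality gives
$$
\sum_t\|x_t\|^2\le C\|\xi\|^2,\qquad \|u\|\le C\|\xi\|. \tag{B.5}
$$
The left side of (B.3) is now a linear form in $\xi$. We define $y^a$ to be its coefficient vector.

Let $(\psi_i^\top\gamma)_i$ be the projection of $y$ on $V$. By Lemma 1(a), $\|\gamma\|\le T^{-1/2}\|y\|$. The recursion telescopes:
$$
\sum_{i\ \mathrm{active}}\psi_i^\top\gamma\,u_i=\gamma^\top(x_T-x_{2T}).
$$
With (B.5), this bounds the contribution of the projection by $CT^{-1/2}\|y\|\|\xi\|$. The rest of $y$ contributes at most $C\operatorname{dist}(y,V)\|\xi\|$. This proves the first part of (B.1).

If $\xi$ vanishes on the active units, then $\|u_{(t)}\|\le C\kappa^{t-1-T}\|\xi\|$ for $t>T$. Since $\|y_{(t)}\|\le(n_s/T)^{1/2}\max|y_i|$, the second part of (B.1) follows.

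Now feed the realized regular sequence $\xi$ into the recursion without truncation. By (B.5), each $\psi_i^\top x_{t-1}$ is a linear form in $\xi$ whose coefficients are nonrandom and have norm at most $C\lambda^{-5}$. By (A.1), all these forms are at most $C\lambda^{-4}\le\eta$ in absolute value w.h.p. On this event, induction on $t$ shows that the recursions with and without truncation coincide. This proves (B.3).

For (B.4), let $y$ indicate the units whose $d$th score lies in a dyadic interval $J$ of length $2^{-j}\ge1/k_s$. Let $n_J\ge1$ be their number. Lemma 1(c) and (B.1) give $\|y^a\|\le C(n_J/T)^{1/2}$. By (A.1) and (B.3), w.h.p. for all $d$ and $J$,
$$
\Big|\sum_{i\ \mathrm{active},\ S_{di}\in J}u_i\Big|\le C\lambda^{-2}n_J^{1/2}.
$$
Summed over the intervals of length $2^{-j}$, these bounds total at most $C\lambda^{-2}2^{j/2}n_s^{1/2}$.

For $f\in\mathcal H(1)$, let $f_j$ take on each such interval the value of $f$ at its left endpoint. Then $|f_0|\le1$, $|f_j-f_{j-1}|\le2^{-j\alpha}$, and $|f-f_j|\le2^{-j\alpha}$. Telescoping up to $2^j=k_s$ bounds the left side of (B.4) by
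$$
C\lambda^{-2}n_s^{1/2}\sum_{j\ge0}2^{j(1/2-\alpha)}+k_s^{-\alpha}\sum_i|u_i| .
$$
The series converges because $\alpha>1/2$, and $\sum|u_i|\le Cn_s$ w.h.p. $\square$

For the analysis, we introduce ideal weights that use the true $\pi$. In each run, put $x_0=0$ and
$$
w_i^\circ=\omega_i+[\psi_i^\top x_{t-1}]_\eta\quad(i\in I_t),\qquad
x_t=x_{t-1}-\sum_{i\in I_t}\psi_i(R_iw_i^\circ-1). \tag{B.6}
$$
In sums over a block, $w_i^\circ$ refers to the run in which $i$ is active, and $w_i^\circ=2$ for residual units. For large $n$, $w^\circ\in W^b$.

**Lemma 3.** *Under (C1), for any $D\le n$ given scores, w.h.p. in every block,*
$$
\mathcal I(Rw^\circ-1)\le Ce_n,\qquad \mathcal I(N-1)\le2\lambda e_n,
$$
*where $N$ is the vector drawn in Step 4.*

*Proof.* Condition on all $(X_i,Y_i)$ and on the batches. The $R_i$ are then independent with means $\pi_i$, and
$$
R_iw_i^\circ-1=\pi_i[\psi_i^\top x_{t-1}]_\eta+(R_i-\pi_i)w_i^\circ . \tag{B.7}
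$$
The last terms form a regular sequence, so Lemma 2 applies with $a=\pi$. Summing (B.4) over the runs and using Lemma 1(d) gives the first bound. Since $w^\circ$ is a candidate in Step 3, we obtain $\mathcal I(Rw-1)\le\lambda e_n$ w.h.p., whichever branch is taken.

By (A.2) and Lemma 1(b), w.h.p. for all batches,
$$
\sum_{i\in I_t}R_i\psi_i\psi_i^\top\succeq(\varepsilon/6)I. \tag{B.8}
$$
Condition also on response indicators that satisfy (B.8). Then (3.2) is an instance of (B.2) with $a=R$. On the active units, $u_i=N_i-R_iw_i$ and $\xi_i=N_i-R_i\nu_i$. On the inactive units, both are zero. The residual units contribute at most $Ce_n$ w.h.p., so $\mathcal I(N-Rw)\le Ce_n$ w.h.p. The second bound follows. $\square$

### C: Proof of Theorem 1

From now on, $\xi_i=N_i-R_i\nu_i$. By *the data* we mean all $(X_i,R_i,Y_i)$ together with the batches. Given the data, $(\xi_i)$ is regular, with conditional variances $R_i\nu_i(\nu_i-1)$.

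We show that, in each block and for each imputation, w.h.p.,
$$
\sum_iN_iY_i-b\mu=F+H+O(\lambda e_n). \tag{C.1}
$$
Here $F$ is a function of the data of the block, $H$ also depends on the imputation draws of the block, and
$$
EF=0,\qquad E(H\mid\text{data})=0,\qquad EF^4+EH^4\le Cb^2. \tag{C.2}
$$

*Case 1: (O) holds.* Put
$$
F=\sum_i(m_i-\mu)+\sum_iR_iw_i(Y_i-m_i),\qquad H=\sum_i\xi_i(Y_i-m_i). \tag{C.3}
$$
The remainder in (C.1) equals
$$
\sum_i(N_i-1)m_i+\sum_iR_i(\nu_i-w_i)(Y_i-m_i).
$$
By (O) and Lemma 3, the first sum is w.h.p. at most $2M\lambda e_n+\tau\sum|N_i-1|\le C\lambda e_n$ in absolute value, because $b\tau\le e_n$.

The procedure ignores the outcomes. Therefore the $Y_i-m_i$ are independent and centered given the covariates, the response indicators, and all the randomization. Since $|\nu_i-w_i|\le\eta$, (A.1) bounds the second sum by $C\lambda\eta b^{1/2}\le Ce_n$ w.h.p. This proves (C.1). Applying (A.1) conditionally to each sum in (C.3) gives (C.2).

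*Case 2: (P) holds.* We first compare $\hat w$ with $w^\circ$. Truncating the link to $[\varepsilon,1-\varepsilon]$ and taking its reciprocal shows that $\omega$ is within $C\tau$ of a bounded $\alpha$-Hölder function of one score. In stratum $s$, write $\omega_i=\psi_i^\top\gamma+r_i$, where the first term is the projection on $V$. By Lemma 1(a) and (c),
$$
\|\gamma\|\le Cn^{1/2},\qquad \|r\|\le C\{n_s^{1/2}(k_s^{-\alpha}+\tau)+n^{-1}\}.
$$

Work on the event that (B.8) holds and that no truncation occurs in (B.6). Fix a run and put $\delta_t=\gamma_t-\gamma-x_t$. Subtracting (B.6) from (3.1) gives
$$
\delta_t=\delta_{t-1}-\sum_{i\in I_t}R_i\psi_i(\psi_i^\top\delta_{t-1}-r_i),\qquad \delta_0=-\gamma .
$$
Thus $\|\delta_t\|\le\kappa^t\|\gamma\|+\sum_{j\le t}\kappa^{t-j}\|r_{(j)}\|$. Moreover,
$$
\psi_i^\top\gamma_{t-1}-w_i^\circ=\psi_i^\top\delta_{t-1}-r_i ,
$$
and truncation to $W$ cannot increase the distance to $w_i^\circ\in W$. By Young's inequality, the norm of $\hat w-w^\circ$ over the active units is at most $C\|r\|+C\kappa^Tn^{1/2}$. Since $T=\lambda^6$, Lemma 1(d) yields, w.h.p.,
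$$
\sum_i|\hat w_i-w_i^\circ|\le\sum_{\mathrm{runs}}n_s^{1/2}\|\hat w-w^\circ\|_{\mathrm{active}}\le Ce_n. \tag{C.4}
$$
By Lemma 3, $\mathcal I(R\hat w-1)\le Ce_n\le\lambda e_n$. Hence $w=\hat w$ w.h.p.

Next, condition on all $(X_i,Y_i)$ and on the batches. For each run, let $Y^\pi$ be the image of the vector of outcomes of the stratum under the map of Lemma 2 with $a=\pi$. Let $\tilde Y_i$ be the coordinate of $Y^\pi$ from the run in which $i$ is active, and put $\tilde Y_i=0$ for residual units. By (B.1), $\|Y^\pi\|\le Cn_s^{1/2}$, so $\|\tilde Y\|\le Cb^{1/2}$. By (B.3) and (B.7), w.h.p.,
$$
\begin{aligned}
\sum_{\mathrm{active}}(R_iw_i^\circ-1)Y_i
={}&\sum_{\mathrm{active}}\tilde Y_i(R_i\omega_i-1)
+\sum_{\mathrm{active}}\tilde Y_i(R_i-\pi_i)(w_i^\circ-\omega_i)\\
&+\sum_{\mathrm{inactive}}Y_i^\pi(R_i-\pi_i)w_i^\circ .
\end{aligned} \tag{C.5}
$$
By (A.1) and (B.1), the last two sums are w.h.p. $O(\lambda\eta n_s^{1/2})$ and $O\{\lambda(n_s/T)^{1/2}\}$. Both are $O(n_s^{1/2}\lambda^{-2})$.

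To treat the imputation error, consider Step 4 performed with $\hat w$ in place of $w$, generating the counts from the same uniform variables. The two versions coincide w.h.p. In the modified version, $\hat w_i$ and $z_{t-1}$ depend only on earlier batches of the run, and
$$
N_i-R_i\hat w_i=\pi_i[\psi_i^\top z_{t-1}]_\eta+\big\{\xi_i+(R_i-\pi_i)[\psi_i^\top z_{t-1}]_\eta\big\}.
$$
Reveal first the response indicators of the inactive units, and then the pairs $(R_i,N_i)$ of the active units in order. In this filtration, the terms in braces form a regular sequence. We may therefore apply Lemma 2 with $a=\pi$ and zero input on the inactive units. The linear map is the same as in (C.5). Bounding the second term in braces by (A.1), and returning to the original version, we obtain w.h.p.
$$
\sum_{\mathrm{active}}(N_i-R_iw_i)Y_i=\sum_{\mathrm{active}}\tilde Y_i\xi_i+O(n_s^{1/2}\lambda^{-2}). \tag{C.6}
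$$

Sum (C.5) and (C.6) over the runs, and use (C.4) and Lemma 1(d). This gives (C.1) with
$$
F=\sum_i(Y_i-\mu)+\sum_i\tilde Y_i(R_i\omega_i-1),\qquad H=\sum_i\tilde Y_i\xi_i. \tag{C.7}
$$
The vector $\tilde Y$ does not depend on the response indicators, so (A.1) again gives (C.2).

*Conclusion.* The constant function $1$ belongs to $\mathcal H(1)$. By Lemma 3, Step 5 adds or deletes at most $2\lambda^2e_n+\lambda$ copies w.h.p. Also, $\lambda^2e_n\le(n/\lambda)^{1/2}+n\Delta_n$. Summing (C.1) over the blocks gives, w.h.p.,
$$
\hat\mu^{(l)}-\mu=\frac1n\sum_{j=1}^{\lambda}\big(F_j+H_j^{(l)}\big)+O\{(n\lambda)^{-1/2}+\Delta_n\}. \tag{C.8}
$$
The summands are independent and centered, with variance at most $Cb$. Since $|\hat\mu^{(l)}-\mu|\le2$, the exceptional event contributes $O(n^{-1})$ to the expected error. This proves the bound for each $\hat\mu^{(l)}$, and hence for their average. $\square$

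### D: Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* The assumption on $\Delta_n$ implies $\lambda^2e_n=o(n^{1/2})$. Thus $e_n=o(b^{1/2})$, and the remainder in (C.8) is $o(n^{-1/2})$. We use (C.3) when (O) holds and (C.7) otherwise. Put $\sigma_{B,n}^2=EH^2/b$. We first find $\sigma_{W,n}^2$ such that
$$
EF^2/b=\sigma_{W,n}^2+\sigma_{B,n}^2+o(1),\qquad nU^{(l)}-\sigma_{W,n}^2\to^p0. \tag{D.1}
$$

Under (O), put
$$
\sigma_{W,n}^2=\operatorname{var}\{m(X)\}+b^{-1}E\sum_iR_iw_i\sigma_i^2,
$$
with the sum over one block. Since $w_i\ge1$, this is at least $\varepsilon\operatorname{var}(Y)$. From (C.3),
$$
EF^2=b\operatorname{var}\{m(X)\}+E\sum_iR_iw_i^2\sigma_i^2,\qquad
EH^2=E\sum_iR_iw_i(w_i-1)\sigma_i^2+O(\eta b).
$$
This proves the first part of (D.1).

For the second part, sum over all blocks. Conditioning on everything except the outcomes, and using $EN_i^2\le C$, gives
$$
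\sum N_iY_i^2=\sum N_im_i^2+\sum N_i\sigma_i^2+o_p(n).
$$
The function $m^2$ is within $2\tau$ of a function of $S_d$ in $\mathcal H(2M)$. Lemma 3 therefore gives $\sum N_im_i^2=\sum m_i^2+o_p(n)$. Next, $N_i=R_iw_i+\xi_i+O(\eta)$ gives $\sum N_i\sigma_i^2=\sum R_iw_i\sigma_i^2+o_p(n)$. The blocks are independent and identically distributed, and their number tends to infinity. By Chebyshev's inequality,
$$
n^{-1}\sum N_iY_i^2=\mu^2+\sigma_{W,n}^2+o_p(1).
$$
Step 5 changes only $o_p(n)$ values, and $\hat\mu^{(l)}-\mu\to^p0$. This proves (D.1) under (O).

Under (P), put $\sigma_{W,n}^2=\operatorname{var}(Y)$. Theorem 1, applied to $Y$ and to $Y^2$, gives the second part of (D.1). From (C.7),
$$
EF^2=b\operatorname{var}(Y)+E\sum_i\tilde Y_i^2(\omega_i-1),\qquad
EH^2=E\sum_i\tilde Y_i^2R_i\nu_i(\nu_i-1).
$$
If $\nu_i$ is replaced by $\omega_i$, the two expectations on the right are equal. Outside the residual set, $|\nu_i-\omega_i|\le2\eta+|w_i-w_i^\circ|$. By (C.4), w.h.p.,
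$$
\sum_i\tilde Y_i^2|w_i-w_i^\circ|\le C\sum_{\mathrm{runs}}n_s\|w-w^\circ\|_{\mathrm{active}}\le Cb^{1/2}e_n=o(b).
$$
This sum is always at most $Cb$, so the replacement changes $EH^2$ by $o(b)$. This proves (D.1) under (P).

For fixed $L$, the vectors $b^{-1/2}(F_j,H_j^{(1)},\ldots,H_j^{(L)})$, $j\le\lambda$, are independent and identically distributed. By (C.2) and the conditional independence of the imputations, their coordinates are centered and uncorrelated, and have bounded fourth moments. Lyapunov's theorem, (C.8) and (D.1) prove (i).

For (ii), the expansion (C.8) holds w.h.p. simultaneously for all $l\le n$. Given the data, the variables $\bar H^{(l)}=n^{-1/2}\sum_jH_j^{(l)}$ are independent, identically distributed, and centered. Their unconditional fourth moments are bounded. Hence their average is $O_p(L^{-1/2})$, and their sample variance equals
$$
n^{-1}\sum_jE(H_j^2\mid\text{data})+O_p(L^{-1/2}).
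$$
By independence of the blocks and (C.2), the first term is $\sigma_{B,n}^2+o_p(1)$. Thus $nB_L-\sigma_{B,n}^2\to^p0$.

The variables $nU^{(l)}-\sigma_{W,n}^2$ are bounded and identically distributed in $l$, so (D.1) shows that their average tends to zero in mean. Consequently,
$$
n\hat V=EF^2/b+o_p(1),\qquad n^{1/2}(\hat\mu-\mu)=n^{-1/2}\sum_jF_j+o_p(1),
$$
and Lyapunov's theorem proves (ii).

If both conditions hold, (C.4) and Lemma 1(d) give $E\sum_i|w_i-\omega_i|=o(b)$. Substituting $\omega_i$ for $w_i$ in the formula for $EF^2$ under (O) proves (iii). $\square$

*Proof of Corollary 1.* We use randomly shifted rounding, as in Impagliazzo et al. (2022). Given the sample, the probability that $\hat\theta$ and $\theta^*$ lie in different cubes is at most $\min\{1,\ n^{1/2}\|\hat\theta-\theta^*\|_1/\lambda\}$, which tends to zero in probability. With probability tending to one, the procedure therefore coincides with the one based on the cube containing $\theta^*$.

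Given the shift, that procedure uses $O(\lambda^{4q})$ nonrandom scores. One of the centers is within $O(n^{-1/2}\lambda^{-3})$ of $\theta^*$, so (P) or (O) holds with $\alpha=1$ for large $n$. Theorem 2(ii) holds along arbitrary sequences of score lists, and hence uniformly in the shift. Averaging over the shift completes the proof. $\square$

### E: Proof of Theorem 3

The alternatives below are random-sign perturbations of the kind used by Robins et al. (2009), placed on a hidden score.

Suppose that, along a subsequence, an estimator of the form (2.1) has maximal risk at most $Kn^{-1/2}$ for some $K>0$. Put
$$
\delta=8Kn^{-1/2},\qquad k=\big\lfloor\tfrac12\{M/(2\delta)\}^{1/\alpha}\big\rfloor .
$$
Then $k$ has exact order $n^{1/(2\alpha)}$, so $n/(kD)\to0$. Let the coordinates of $X$ be independent and uniform on $\{j/(2k):1\le j\le2k\}$. Write $E_0$ and $\Pr_0$ for expectation and probability when $\pi\equiv1/2$.

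Since the estimator is outcome-free, the law of $N$ under $\Pr_0$ does not depend on the law of $Y$. Taking $Y\equiv1$ gives $E_0|\sum N_i-n|\le Kn^{1/2}$. Taking $Y$ to be an independent random sign, and using Khintchine's inequality, gives $E_0\|N\|\le2Kn^{1/2}$. For large $n$, the event
$$
\mathcal E=\Big\{\|N\|\le8Kn^{1/2},\ \sum_iN_i\ge n/2\Big\}
$$
therefore has $\Pr_0(\mathcal E)\ge1/2$.

For $d\le D$ and $\zeta\in\{-1,1\}^k$, let $Y^{d,\zeta}$ equal $\zeta_c$ when $S_d=(2c-1)/(2k)$, and $-\zeta_c$ when $S_d=2c/(2k)$. Consider the distribution with
$$
Y=Y^{d,\zeta},\qquad \pi=1/2+\delta Y^{d,\zeta}.
$$
It has $\mu=0$ and satisfies (C1) for large $n$. On the grid, $\pi$ is a function of $S_d$ with Hölder constant at most $2\delta(2k)^\alpha\le M$. By McShane's extension and truncation, this function extends to a member of $\mathcal H(M)$, so (P) holds.

Put $\tilde R_i=2R_i-1$. The likelihood ratio of $(X_j,R_j)_{j\le n}$ with respect to $\Pr_0$ is $\prod_j(1+2\delta\tilde R_jY_j^{d,\zeta})$. With $\zeta$ uniform, define
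$$
Q_{di}=E_\zeta\Big\{Y_i^{d,\zeta}\prod_{j=1}^n(1+2\delta\tilde R_jY_j^{d,\zeta})\Big\},\qquad \bar Q_i=D^{-1}\sum_dQ_{di}.
$$
Under each alternative, $E(1_{\mathcal E}\sum N_iY_i)\le E|\sum N_iY_i|\le Kn^{1/2}$. Averaging over $d$ and $\zeta$ gives
$$
E_0\Big(1_{\mathcal E}\sum_iN_i\bar Q_i\Big)\le Kn^{1/2}. \tag{E.1}
$$

Under $\Pr_0$ and given the response indicators, $Q_{1i},\ldots,Q_{Di}$ are independent. Each has mean $2\delta\tilde R_i$, because the $Y_j^{d,\zeta}$, $j\le n$, are independent random signs for every fixed $\zeta$.

To find the second moment, let $\zeta'$ be an independent copy of $\zeta$, and put $\rho=k^{-1}\sum_c\zeta_c\zeta_c'$. Given $\zeta$ and $\zeta'$, the product $Y_j^{d,\zeta}Y_j^{d,\zeta'}$ has mean $\rho$. Hence
$$
E_0(Q_{di}^2\mid R_1,\ldots,R_n)=E\{(\rho+4\delta^2)(1+4\delta^2\rho)^{n-1}\}.
$$
Because $n\delta^2$ is constant,
$$
(1+4\delta^2\rho)^{n-1}=1+4(n-1)\delta^2\rho+O(\rho^2)
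$$
uniformly in $|\rho|\le1$. Since $E\rho=0$ and $E\rho^2=1/k$, the second moment is $4\delta^2+O(1/k)$. The conditional variance of $Q_{di}$ is thus $O(1/k)$, and
$$
E_0\|\bar Q-2\delta\tilde R\|^2=O\{n/(kD)\}\to0 .
$$

Finally, $N_i\tilde R_i=N_i$, because $N_i$ vanishes on nonrespondents. The left side of (E.1) is therefore at least
$$
\delta n\Pr\nolimits_0(\mathcal E)-8Kn^{1/2}E_0\|\bar Q-2\delta\tilde R\|\ge\{4K-o(1)\}n^{1/2}.
$$
This contradicts (E.1). $\square$
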